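# Preference Elicitation for Offline Reinforcement Learning with an Untrusted Expert

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline preference-based reinforcement learning combines logged trajectories with an expert's comparisons. When the log is sensitive, it is tempting to show the expert only synthetic trajectories, but these can still reveal the records from which they were built. We ask what elicitation costs when everything the expert sees must be differentially private with respect to the log. Consider $K$ candidate rewards, $M$ candidate simulators of the log, coverage coefficient $C$, $N_o$ logged trajectories and $N_p$ queries. We prove that, up to logarithmic factors, the minimax suboptimality due to reward learning under $(\varepsilon,\delta)$-privacy is

$$\sqrt{\frac{C}{N_p}}+\frac{C}{\varepsilon N_o}\sqrt{\min\Big\{\frac{K}{N_p},\ \log M\Big\}}.$$

Without a simulator class, constant accuracy therefore requires $N_pN_o^2$ of order $K$, whereas a trusted expert needs resources only logarithmic in $K$. With a simulator class, the polynomial cost disappears abruptly once $N_o$ passes about $\sqrt{\log M}$. We also determine the model-free rate under pure privacy. Our algorithm spends queries to reduce the sensitivity of the statistics that it later extracts from the log.

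## 1 Introduction

Reinforcement learning (RL) in domains such as intensive care faces two obstacles. New treatments cannot be tried freely, and good outcomes are hard to express as a numerical reward. Offline preference elicitation addresses both by learning dynamics from a log and rewards from an expert's comparisons. Shin et al. (2023) select the compared trajectories from the log. Pace et al. (2025) generate them in a learned model, with an algorithm called Sim-OPRL.

When discussing their sepsis experiment, Pace et al. observe that synthetic queries could be useful where access to patient data is restricted. They do not analyze this benefit, and it is not automatic. A rollout of a tabular maximum likelihood model reproduces logged transitions, and even the choice of what to ask depends on who is in the log. This leads to our question: *how many queries are needed to learn a good offline policy if the expert must learn almost nothing about any logged individual?*

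A class of $K$ hypotheses can be learned privately from about $\log K$ labeled examples (Kasiviswanathan et al., 2011), so one might expect the cost to be small. Here, however, the labels must themselves be obtained privately. We show that, without a model of the log, the worst-case number of queries needed for suboptimality $\alpha$ is

$$N_p=\tilde\Theta\left(\frac{C}{\alpha^2}\Big(1+\frac{CK}{\varepsilon^2N_o^2}\Big)\right).\tag{1}$$

While the second term dominates, doubling the number of patients divides the expert's work by four.

We make four contributions. (1) In Section 3, we formalize **privacy from the expert**. (2) In Sections 4 and 5, we give an algorithm that **trades queries for offline data** and attains (1), together with a version for pure privacy. (3) In Section 6, we show that a **class of simulators removes the polynomial cost** once the log is large enough. (4) In Section 7, we prove **matching lower bounds**. They allow arbitrary adaptive queries and place no privacy constraint on the final policy.

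## 2 Related Work

Our problem draws on offline preference-based RL and on private learning. Table 1 compares the closest settings.

**Table 1: Related work on elicitation and privacy.**

| Framework | Offline RL | Active queries | Records hidden from annotator | Error guarantee |
|---|:-:|:-:|:-:|:-:|
| Zhan et al. (2024); Ren & Xie (2026) | ✓ | ✗ | ✗ | ✓ |
| Pace et al. (2025); Yang et al. (2026) | ✓ | ✓ | ✗ | ✓ |
| Balcan & Feldman (2013); Beimel et al. (2015) | ✗ | ✓ | ✗ | ✓ |
| Feyisetan et al. (2019) | ✗ | ✓ | ✓ | ✗ |
| **This paper** | ✓ | ✓ | ✓ | ✓ |

**Offline Preference-based RL.** Zhan et al. (2024), Jia et al. (2025) and Ren & Xie (2026) analyze learning from fixed comparisons. Pace et al. (2025) and Yang et al. (2026) analyze active elicitation. We keep the separation of transition and reward errors used by Zhan et al. and Pace et al., and determine how privacy changes the reward error.

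**Private Preference Learning and Active Learning.** Work on private preference learning protects data that have already been labeled (Chowdhury et al., 2024; Cho & Sun, 2026; Gao & Yang, 2026). Private active learners request labels of actual records, and protect the output or the sequence of requested indices (Balcan & Feldman, 2013; Beimel et al., 2015). Feyisetan et al. (2019) share our goal of protecting records from annotators. Their method forwards only records that occur many times, and its accuracy is evaluated empirically. To our knowledge, no earlier work determines the query complexity of this task.

**Private Synthetic Data.** One could sanitize the log first (Roth & Roughgarden, 2010; Hardt & Rothblum, 2010; Nikolov et al., 2013) and then elicit preferences on the result. The sanitization error in these guarantees does not decrease with the query budget, whereas ours decreases as $N_p^{-1/2}$. Our lower bounds build on fingerprinting (Tardos, 2003; Bun et al., 2014; Dwork et al., 2015) and packing (Hardt & Talwar, 2010). The additional step is to show that any successful strategy leaks a fingerprint through how often it asks about each feature.

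## 3 Problem Formulation

### 3.1 Preliminaries

**Markov Decision Process.** We consider a finite, layered, episodic MDP with a fixed initial state, transition function $T$ and reward function $R$. Let $\mathcal X$ be the set of all state-action sequences $\tau=(s_0,a_0,\dots,s_H,a_H)$, feasible or not. We write $R(\tau)$ for the return, $d_T^\pi$ for the trajectory law of a policy $\pi$, and $V^\pi_{T,R}=\mathbb E_{d_T^\pi}R(\tau)$. Subscripts are omitted for the true environment, whose optimal policy is $\pi^*$.

**Offline Data and Preferences.** The log consists of $N_o$ independent trajectories from $\mu=d_T^{\pi_\beta}$, without rewards. The coverage of $\pi$ is $C_\pi=\max_\tau d_T^\pi(\tau)/\mu(\tau)$. Section 7.2 treats state-action coverage. The learner adaptively submits at most $N_p$ pairs $(\tau,\tau')\in\mathcal X^2$. On each query, an honest expert independently prefers $\tau$ with probability $\sigma(R(\tau)-R(\tau'))$, where $\sigma$ is the sigmoid.

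**Assumption 3.1 (Realizability and boundedness).** *The reward $R$ belongs to a known class $\mathcal F_R$ with at most $K$ members, where $K\ge2$. Every $f\in\mathcal F_R$ has returns in $[0,1]$ on $\mathcal X$.*

The learner may also know a class $\mathcal P$ of at most $M$ trajectory laws, called *simulators*, that contains $\mu$. For example, classes $\mathcal F_T\ni T$ and $\Pi\ni\pi_\beta$ give $M=|\mathcal F_T||\Pi|$. This requires a model of the behavior policy, which Pace et al. do not assume. We write $M=\infty$ when $\mu$ is unrestricted.

### 3.2 Private Offline Preference Elicitation

**Definition 3.1 (Expert privacy).** *A strategy is $(\varepsilon,\delta)$-expert-private if, for every adaptive answering rule, all logs $\mathcal D,\mathcal D'\in\mathcal X^{N_o}$ differing in one trajectory, and every set $E$ of query-and-answer transcripts,*

$$\Pr(\text{transcript}\in E\mid\mathcal D)\le e^\varepsilon\Pr(\text{transcript}\in E\mid\mathcal D')+\delta.$$

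This is differential privacy (DP; see Dwork & Roth, 2014) applied to the expert's view. Privacy must hold even if the expert lies, while accuracy is required only for an honest expert. Throughout, $0<\varepsilon\le1$ and $0\le\delta\le1/2$.

**Optimality Criterion.** After its last query, the learner may use the log freely, so expert privacy does not constrain transition estimation. To isolate the reward error, our criterion reveals $T$ at that point.

**Definition 3.2 (Minimax reward error).** *Let $\mathfrak E$ be the infimum of all $\alpha$ with the following property. For all spaces and all classes of sizes at most $K$ and $M$, some expert-private strategy that is told $T$ after its last query achieves $V^{\pi^*}-V^{\hat\pi}\le\alpha$ with probability at least $0.9$, whenever $R\in\mathcal F_R$, $\mu\in\mathcal P$ and $C_{\pi^*}\le C$.*

Our upper bounds also cover unknown dynamics. Let $\mathcal T$ be any transition confidence set computed from the log, and define

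$$\mathrm{err}_T(\pi)=\sup_{\tilde T\in\mathcal T,\ f\in\mathcal F_R}\big(V^\pi_{T,f}-V^\pi_{\tilde T,f}\big).$$

This is the transition term studied by Zhan et al. and Pace et al. It vanishes when $\mathcal T=\{T\}$.

We use $\zeta$ for a failure probability. The notation $\tilde O,\tilde\Theta$ hides polylogarithmic factors in $K,N_o,N_p,1/\zeta$, and in $1/\delta$ and $\log M$ when these are finite.

## 4 Offline Preference-based RL with Private Elicitation

This section gives a general algorithm, which accesses the log during elicitation through one subroutine. The next two sections implement that subroutine.

**Reward Learning.** Fix a trajectory $\tau_0$ independently of the log, and let $g_f(\tau)=f(\tau)-f(\tau_0)$. To *query* $\tau$ means to submit $(\tau,\tau_0)$ and update a reward confidence set $\mathcal R$. The update keeps the members whose cumulative log-likelihood is within $\beta_R=\log(2K/\zeta)$ of the maximum over $\mathcal R$. In particular, $\mathcal R$ is never empty. Define

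$$u_f=g_f-\frac1{|\mathcal R|}\sum_{f'\in\mathcal R}g_{f'},\qquad \rho^2=\max_{\tau\in\mathcal X}\sum_{f\in\mathcal R}u_f(\tau)^2.$$

Then $|u_f|\le\min\{2,\rho\}$. The quantity $\rho$ plays two roles. It is the largest disagreement that a query can expose, as in query by committee (Seung et al., 1992). It also bounds the influence of one logged trajectory on the statistics that we need. Querying where disagreement is largest therefore reduces the noise needed for privacy.

**Surrogate Distributions.** We replace the log by a distribution that detects the reward errors relevant to covered policies.

**Definition 4.1 (Surrogate).** *A law $\nu$ on $\mathcal X$ is an $\eta$-surrogate for $(u_f)_{f\in\mathcal R}$ if, for every $C\ge1$, every law $P\le C\mu$ and every $f\in\mathcal R$,*

$$\mathbb E_P|u_f|\le4\sqrt{C\big(\mathbb E_\nu u_f^2+1/N_p\big)}+\eta(C).$$

Set $J=\lfloor\log_2K\rfloor+1$, $q=\lfloor N_p/(2J)\rfloor$, $n=\lfloor N_o/J\rfloor$ and $b=78\beta_R+4$. We assume $q,n\ge1$ here. Appendix A.5 covers smaller budgets.

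> **Algorithm 1: Offline RL with Private Preference Elicitation**
>
> 1. Set $\mathcal R\gets\mathcal F_R$. Split the log by position into $J$ disjoint batches of size $n$.
> 2. For $j=1,\dots,J$:
>    - (a) Set $m\gets|\mathcal R|$.
>    - (b) Repeat $q$ times: query a maximizer of $\sum_{f\in\mathcal R}u_f(\tau)^2$ for the current $\mathcal R$.
>    - (c) Freeze the family $(u_f)_{f\in\mathcal R}$ and set $\nu\gets\mathrm{Surrogate}(\text{batch }j,(u_f))$.
>    - (d) Query $q$ independent draws from $\nu$.
>    - (e) If $|\mathcal R|>m/2$, leave the loop.
> 3. Return $\hat\pi\in\arg\max_\pi\inf_{\tilde T\in\mathcal T,\,f\in\mathcal R}\mathbb E_{d^\pi_{\tilde T}}\,g_f$.

The surrogate tracks only each reward's distance to the mean reward, because tracking all pairs would raise the sensitivity. The halving test in step (e) makes these distances sufficient. The following result is proved in Appendix A.3.

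**Proposition 4.1.** *If Surrogate is $(\varepsilon,\delta)$-DP in its batch for every input family, then Algorithm 1 is $(\varepsilon,\delta)$-expert-private. With an honest expert, the following hold with probability at least $1-\zeta$. Every call has $\rho^2\le Kb/q$. If the last call returns an $\eta$-surrogate and $T\in\mathcal T$, then every policy $\pi$ satisfies*

$$V^\pi-V^{\hat\pi}\le\mathrm{err}_T(\pi)+30\sqrt{C_\pi b/q}+2\eta(C_\pi).$$

## 5 Private Elicitation without a Model

Our first subroutine perturbs statistics of the batch and fits a distribution to them, in the manner of the projection mechanism (Nikolov et al., 2013). Write $\hat{\mathbb E}$ for the batch average. For $\delta>0$, let

$$\Lambda=\{2^{-i}:0\le i\le\lceil\log_2N_p\rceil\},\qquad \Psi=\{(|u_f|-\lambda)_+:f\in\mathcal R,\ \lambda\in\Lambda\},\qquad z=\frac{\varepsilon^2}{16\log(1/\delta)}.$$

For each test $\psi\in\Psi$, form $Y_\psi$ by adding independent Gaussian noise of standard deviation $\rho\sqrt{|\Lambda|/z}/n$ to $\hat{\mathbb E}\psi$. Return

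$$\nu\in\arg\min_{\nu}\max_{\psi}\big(Y_\psi-\mathbb E_\nu\psi\big),\tag{2}$$

using a fixed tie-breaking rule. For $\delta=0$, use the tests $u_f^2$ and Laplace noise of scale $2\rho^2/(\varepsilon n)$ instead.

### 5.1 Theoretical Guarantees

The next theorem is proved in Appendix A.4. The algorithm does not need to know any coverage coefficient.

**Theorem 5.1.** *With this subroutine, Algorithm 1 is $(\varepsilon,\delta)$-expert-private. With probability at least $1-2\zeta$, provided $T\in\mathcal T$, every policy $\pi$ satisfies the following bound when $\delta>0$:*

$$V^\pi-V^{\hat\pi}\le\underbrace{\mathrm{err}_T(\pi)}_{\text{transition term}}+\tilde O\Bigg(\underbrace{\sqrt{\frac{C_\pi}{N_p}}}_{\text{reward term}}+\underbrace{\frac{C_\pi}{\varepsilon N_o}\sqrt{\frac K{N_p}}}_{\text{privacy term}}\Bigg).$$

*When $\delta=0$, the same holds with privacy term $\sqrt{C_\pi K/(\varepsilon N_oN_p)}$.*

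## 6 Private Elicitation with a Class of Simulators

Suppose now that $\mu\in\mathcal P$ and $2\le M<\infty$. We adapt the median mechanism of Roth & Roughgarden (2010) to return a mixture of simulators. Whenever the mixture badly underestimates a test, most of its components can be discarded. Let $I=\lfloor\log_2M\rfloor+1$, $\varepsilon_0=\sqrt{z/I}$, $\iota'=\log(4IJK|\Lambda|/\zeta)$ and $w=4\iota'/(\varepsilon_0n)$.

> **Algorithm 2: A Surrogate from Simulated Rollouts**
>
> Set $\mathcal Q\gets\mathcal P$ and repeat:
>
> 1. Let $\nu$ be the uniform mixture of $\mathcal Q$, and let $S(\psi)=\hat{\mathbb E}\psi-4\mathbb E_\nu\psi$.
> 2. Draw $\psi\in\Psi$ with probability proportional to $\exp(\varepsilon_0nS(\psi)/4)$.
> 3. If $S(\psi)+\mathrm{Laplace}(2/(\varepsilon_0n))\le w+4\iota'/n$, return $\nu$.
> 4. Keep only those $Q\in\mathcal Q$ with $\mathbb E_Q\psi>2\mathbb E_\nu\psi$. If none remain, return $\nu$.

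### 6.1 Theoretical Guarantees

The privacy term now depends on $K$ only through logarithms. The proof is in Appendix A.5.

**Theorem 6.1.** *Let $\delta>0$. With Algorithm 2 as its subroutine, Algorithm 1 is $(\varepsilon,\delta)$-expert-private. If $\mu\in\mathcal P$, then with probability at least $1-2\zeta$, provided $T\in\mathcal T$, every policy $\pi$ satisfies*

$$V^\pi-V^{\hat\pi}\le\mathrm{err}_T(\pi)+\tilde O\left(\sqrt{\frac{C_\pi}{N_p}}+\frac{C_\pi\sqrt{\log M}}{\varepsilon N_o}\right).$$

## 7 Lower Bounds

The privacy terms are necessary even for a single decision between treating and waiting. In our hard instances, a treated patient's record contains several diagnostic codes, and one unknown code may make treatment worthwhile. A learner with few queries must concentrate on codes that are common in the log. Doing so for many features at once reveals who is in the log.

### 7.1 Minimax Rates

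**Theorem 7.1.** *Let $2\le C\le\min\{K,\varepsilon N_o\}$ and $M\ge K(N_o+2)$. There is a universal $c>0$ such that:*

*(a) If $\delta\le1/(16N_o)$, then*

$$\mathfrak E\ge c\min\left\{1,\ \sqrt{\frac C{N_p}}+\frac C{\varepsilon N_o}\sqrt{\min\Big\{\frac K{N_p},\ \frac{\log M}{\log(K(N_o+2))}\Big\}}\right\}.$$

*(b) If $\delta=0$ and $M=\infty$, then*

$$\mathfrak E\ge c\min\left\{1,\ \sqrt{\frac C{N_p}\Big(1+\frac K{\varepsilon N_o}\Big)}\right\}.$$

The proof is in Appendix A.6. Taking $\mathcal T=\{T\}$ and $\zeta=0.05$ in the better of Theorems 5.1 and 6.1 gives our main conclusion.

**Corollary 7.1.** *Under the conditions of Theorem 7.1, for $0<\delta\le1/(16N_o)$,*

$$\mathfrak E=\tilde\Theta\left(\min\left\{1,\ \sqrt{\frac C{N_p}}+\frac C{\varepsilon N_o}\sqrt{\min\Big\{\frac K{N_p},\ \log M\Big\}}\right\}\right).$$

*For $\delta=0$ and $M=\infty$, bound (b) is also tight up to logarithmic factors.*

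### 7.2 Discussion

**Offline Data vs. Preference Queries.** Pace et al. argue that better offline data should reduce the number of preferences needed. Under expert privacy, this dependence has a precise form. Up to logarithms, the query complexity follows (1) until $N_o$ reaches $C\sqrt{\log M}/(\varepsilon\alpha)$. Just below that point it is about $C/\alpha^2+K/\log M$, and just above it is $\tilde O(C/\alpha^2)$. A polylogarithmic increase in offline data can thus remove a cost that is polynomial in $K$.

**Private Queries vs. Private Policies.** For $C=2$, the instances in Appendix A.6 force error above $1/100$ whenever $K\ge5000\,\varepsilon^2N_o^2N_p$. Hence $N_o$ or $N_p$ must be $\Omega(K^{1/3})$. With a trusted expert, the same instances can be solved using resources independent of $K$, even if the output policy must be private (Appendix A.7). The cost comes specifically from hiding the log from the expert.

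**Coverage.** If $\pi_\beta$ is Markov, our upper bounds also hold with $C_\pi$ replaced by the largest state-action occupancy ratio, at the price of a factor $2H+3$ in the reward and privacy terms (Appendix A.7). Jia et al. (2025) established this kind of transfer without privacy. The two coverage coefficients coincide in our hard instances.

The term $\sqrt{C/N_p}$ is necessary even without privacy and with known dynamics. Taking $C=K$ in its proof shows that the coverage-free reward term in Theorem 6.1 of Pace et al. needs an additional structural assumption. We do not use that theorem.

## 8 Conclusion

We determined the minimax cost of hiding an offline log from the expert who supplies preferences. Synthetic queries can provide this protection, but the cost is polynomial in the number of candidate rewards unless the log can be modeled. Queries and offline data substitute for each other because each query helps reduce the sensitivity of what must be released.

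Our results are statistical and concern the worst case over finite classes. The algorithms enumerate these classes, optimize over $\mathcal X$, and may query dynamically infeasible trajectories. Efficient versions for structured classes remain open.

## A Theoretical Details

Sections A.1 and A.2 collect standard tools. Section A.3 analyzes Algorithm 1, and Sections A.4 and A.5 analyze its subroutines. Section A.6 proves the lower bounds, and Section A.7 proves the remaining claims of the discussion.

### A.1 Concentration and Privacy Tools

**Concentration.** Let $\psi$ take values in $[0,B]$, and let $\hat{\mathbb E}$ average $n$ independent samples from $\mu$. By the multiplicative Chernoff bounds, each of the following fails with probability at most $e^{-t}$:

$$\mathbb E_\mu\psi\le2\hat{\mathbb E}\psi+2Bt/n,\qquad\hat{\mathbb E}\psi\le2\mathbb E_\mu\psi+2Bt/n.\tag{3}$$

**Pure privacy** (Dwork & Roth, 2014). Adding Laplace noise of scale $\Delta/\varepsilon$ to a statistic of $\ell_1$-sensitivity $\Delta$ is $\varepsilon$-DP. For scores of sensitivity $\Delta$, drawing $\psi$ with probability proportional to $\exp(\varepsilon S(\psi)/(2\Delta))$ is $\varepsilon$-DP. The selected score falls more than $2\Delta t/\varepsilon$ below the maximum with probability at most $|\Psi|e^{-t}$.

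**Zero-concentrated privacy** (zCDP; Bun & Steinke, 2016). Adding Gaussian noise of variance $\Delta^2/(2z)$ to a statistic of $\ell_2$-sensitivity $\Delta$ is $z$-zCDP. An $\varepsilon_0$-DP mechanism is $\varepsilon_0^2/2$-zCDP, and these parameters add under adaptive composition. Finally, $z$-zCDP implies $(z+2\sqrt{z\log(1/\delta)},\delta)$-DP. Our choice of $z$ therefore gives $(\varepsilon,\delta)$-DP.

### A.2 Maximum Likelihood and Confidence Sets

We need a sequential form of the usual likelihood argument. Condition on the log and on the random seeds of the subroutine. Let $\nu_t$ be the law of the $t$-th queried trajectory given the past, and let $\mathcal R_t$ be the confidence set after its answer.

**Lemma A.1.** *With probability at least $1-\zeta$, the true reward is never removed, and every $f\in\mathcal F_R$ satisfies*

$$\sum_{t:\,f\in\mathcal R_{t-1}}\mathbb E_{\nu_t}(g_f-g_R)^2\le b.$$

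*Proof.* Let $\ell_t(f)$ be the cumulative log-likelihood. Put $p_f=\sigma(g_f)$ and

$$h_f=1-\sqrt{p_fp_R}-\sqrt{(1-p_f)(1-p_R)}.$$

The total variation–Hellinger inequality gives $h_f\ge(p_f-p_R)^2/2$. Since $\sigma'\ge0.1966$ on $[-1,1]$, we have $h_f\ge(g_f-g_R)^2/52$.

The one-step likelihood ratio has conditional mean $1$, and its square root has conditional mean $1-\mathbb E_{\nu_t}h_f$. Hence

$$e^{\ell_t(f)-\ell_t(R)}\qquad\text{and}\qquad\exp\Big(\tfrac12(\ell_t(f)-\ell_t(R))+\sum_{s\le t}\mathbb E_{\nu_s}h_f\Big)$$

are nonnegative supermartingales starting at $1$. By Ville's inequality and a union bound, all of these at most $2K$ processes stay below $e^{\beta_R}$ with probability at least $1-\zeta$.

On this event, the first family shows that $R$ is never removed. Any $f\in\mathcal R_t$ then has $\ell_t(f)\ge\ell_t(R)-\beta_R$, so the second family gives $\sum_{s\le t}\mathbb E_{\nu_s}(g_f-g_R)^2\le78\beta_R$. The query that removes $f$, if there is one, contributes at most $4$. ∎

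### A.3 Analysis of Algorithm 1: Proof of Proposition 4.1

**Privacy.** Fix an answering rule and two logs that differ in batch $j$. The history before call $j$ has the same law under both logs, and it determines the input family. Given that history, the output of call $j$ satisfies the DP inequality. The rest of the transcript is obtained from the history, this output and the other batches by the same randomized procedure under both logs. The inequality therefore passes to the transcript. A record outside all batches does not affect the transcript.

**Termination.** After $J-1$ halvings, the nonempty set $\mathcal R$ has one element. Thus some epoch passes the test in step (e), and at most $2Jq\le N_p$ queries are made.

**Sensitivity.** Work on the event of Lemma A.1. The objective in step (b) equals $\min_a\sum_{f\in\mathcal R}(g_f(\tau)-a)^2$, which cannot increase when $\mathcal R$ shrinks. For each query $\tau_t$ of that step, the value of $\rho$ at the following call therefore satisfies

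$$\rho^2\le\sum_{f\in\mathcal R_{t-1}}\big(g_f(\tau_t)-g_R(\tau_t)\big)^2.$$

Only the $m$ rewards present at the start of the epoch appear in these sums. Summing over the $q$ queries and applying Lemma A.1 gives

$$q\rho^2\le mb\le Kb.\tag{4}$$

**Reward error.** Consider the last epoch, with frozen family $(u_f)$, surrogate $\nu$ and final set $\mathcal R'$. Write $\|u\|_\nu^2=\mathbb E_\nu u^2$. By (4),

$$\sum_{f\in\mathcal R'}\|u_f\|_\nu^2\le mb/q.$$

Since $|\mathcal R'|>m/2$, some $f_0\in\mathcal R'$ has $\|u_{f_0}\|_\nu^2\le2b/q$.

Every $f\in\mathcal R'$ survived step (d), so Lemma A.1 gives $\|u_f-u_R\|_\nu^2\le b/q$. The triangle inequality through $u_R$ and $u_{f_0}$ yields $\|u_f\|_\nu\le(2+\sqrt2)\sqrt{b/q}$. Hence $\|u_f\|_\nu^2+1/N_p\le13b/q$ for all $f\in\mathcal R'$, including $R$. By Definition 4.1, for every law $P\le C\mu$ and every $f\in\mathcal R'$,

$$\mathbb E_P|g_f-g_R|\le\mathbb E_P|u_f|+\mathbb E_P|u_R|\le30\sqrt{Cb/q}+2\eta(C).\tag{5}$$

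**Pessimism.** Since $T\in\mathcal T$ and $R\in\mathcal R'$, the definition of $\hat\pi$ gives

$$\begin{aligned}V^{\hat\pi}-R(\tau_0)&\ge\inf_{\tilde T,f}\mathbb E_{d^{\hat\pi}_{\tilde T}}g_f\ \ge\ \inf_{\tilde T,f}\mathbb E_{d^\pi_{\tilde T}}g_f\\&\ge V^\pi-R(\tau_0)-\mathrm{err}_T(\pi)-\max_{f\in\mathcal R'}\big|\mathbb E_{d_T^\pi}(g_f-g_R)\big|.\end{aligned}\tag{6}$$

Applying (5) with $P=d_T^\pi$ completes the proof. ∎

### A.4 Elicitation without a Model: Proof of Theorem 5.1

**Lemma A.2.** *If $\mathbb E_\mu\psi\le8\mathbb E_\nu\psi+\xi$ for all $\psi\in\Psi$, where $\xi\ge0$, then $\nu$ is a surrogate with $\eta(C)=C\xi$.*

*Proof.* Fix $P\le C\mu$ and $u=u_f$, and put $r=\sqrt{C(\mathbb E_\nu u^2+1/N_p)}$. If $r>1$, the claim follows from $|u|\le2$. Otherwise $N_p^{-1/2}\le r\le1$, so some $\lambda\in\Lambda$ lies in $[r,2r]$. Using $(|u|-\lambda)_+\le u^2/(4\lambda)$, we obtain

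$$\mathbb E_P|u|\le\lambda+C\,\mathbb E_\mu(|u|-\lambda)_+\le\lambda+\frac{2C\,\mathbb E_\nu u^2}{\lambda}+C\xi\le4r+C\xi.\qquad∎$$

Each batch is independent of the input family of its call. It therefore suffices to analyze a fixed family with failure probability $\zeta/J$, and then take a union bound over calls. Put $\iota=\log(4JK|\Lambda|/\zeta)$. The case $\rho=0$ is trivial.

Suppose that all noise variables have absolute value at most $W$. The empirical law of the batch is feasible in (2), with objective at most $W$. Thus $\hat{\mathbb E}\psi\le\mathbb E_\nu\psi+2W$ for all tests. If the tests take values in $[0,B]$, the first inequality in (3) gives

$$\mathbb E_\mu\psi\le2\mathbb E_\nu\psi+4W+2B\iota/n.\tag{7}$$

**Case $\delta>0$.** The vector $(\psi(\tau))_{\psi\in\Psi}$ is nonnegative and has Euclidean norm at most $\rho\sqrt{|\Lambda|}$. Its batch average has $\ell_2$-sensitivity at most $\rho\sqrt{2|\Lambda|}/n$, so the call is $z$-zCDP.

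Take $B=\rho$ and $W=\rho\sqrt{2\iota|\Lambda|/z}/n$. The noise bounds and (3) fail with total probability at most $3K|\Lambda|e^{-\iota}\le\zeta/J$. By (7) and Lemma A.2, the output is a surrogate with $\eta(C)=\tilde O(C\rho/(\varepsilon N_o))$.

**Case $\delta=0$.** The vector $(\hat{\mathbb E}u_f^2)_f$ has $\ell_1$-sensitivity at most $2\rho^2/n$, so the call is $\varepsilon$-DP. Take $B=\rho^2$ and $W=2\rho^2\iota/(\varepsilon n)$. With probability at least $1-\zeta/J$, (7) holds for all tests. Then, for $P\le C\mu$,

$$\mathbb E_P|u_f|\le\sqrt{C\,\mathbb E_\mu u_f^2}\le\sqrt{2C\,\mathbb E_\nu u_f^2}+\rho\sqrt{\frac{10C\iota}{\varepsilon n}}.$$

In both cases, Proposition 4.1 and $\rho\le\sqrt{Kb/q}=\tilde O(\sqrt{K/N_p})$ give the theorem. ∎

### A.5 Elicitation with Simulators: Proof of Theorem 6.1

**Privacy.** By Markov's inequality, step 4 of Algorithm 2 keeps at most half of $\mathcal Q$. There are thus at most $I$ rounds on every input. Tests take values in $[0,2]$, so the scores have sensitivity $2/n$. Each round uses two $\varepsilon_0$-DP steps, and the call is $I\varepsilon_0^2=z$-zCDP.

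**Accuracy.** Consider the event on which:

- both inequalities in (3) hold for all tests, with $t=\iota'$;
- every selected score is within $w$ of the maximum;
- every Laplace variable has absolute value at most $w$.

Its complement has probability at most $(2+I)|\Psi|e^{-\iota'}+Ie^{-2\iota'}\le\zeta/J$.

On this event, any round that reaches step 4 has $S(\psi)>4\iota'/n$. Therefore

$$2\mathbb E_\mu\psi+4\iota'/n\ge\hat{\mathbb E}\psi>4\mathbb E_\nu\psi+4\iota'/n,$$

and $\mu$ remains in $\mathcal Q$. The algorithm must consequently return in step 3, at which point $\max_\psi S(\psi)\le3w+4\iota'/n$. By (3), every test satisfies

$$\mathbb E_\mu\psi\le8\mathbb E_\nu\psi+6w+12\iota'/n.$$

Since $w=\tilde O(\sqrt{\log M}/(\varepsilon N_o))$, Lemma A.2 and Proposition 4.1 finish the proof. ∎

**Small budgets.** If $q=0$, both upper bounds are trivial because $N_p<2J$. If $n=0$, let the subroutine return a fixed law, which is a surrogate with $\eta=\min\{2,\rho\}$. Since $N_o<J$, this is within logarithmic factors of each stated privacy term, or smaller.

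### A.6 Lower Bounds: Proof of Theorem 7.1

#### A.6.1 Queries needed to detect a reward

**Lemma A.3.** *Fix the dynamics and the behavior policy. Let two return functions satisfy $R_1-R_0=2\gamma\mathbf 1_B$ for some $B\subseteq\mathcal X$. Suppose an event $E$, determined by the output policy, has probability at most $0.1$ under $R_0$ and at least $0.9$ under $R_1$. Then, under $R_0$, with probability at least $0.7$, more than $1/(25\gamma^2)$ queries contain a trajectory in $B$.*

*Proof.* Let $\mathbb P_0,\mathbb P_1$ be the laws of the two runs. Let $\mathbb P'$ be the law for an expert who uses $R_1$ on the first $\lfloor1/(25\gamma^2)\rfloor$ queries meeting $B$, and $R_0$ on all other queries.

Bernoulli laws with log-odds $a,a'$ have KL divergence at most $(a-a')^2/8$. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P')\le1/50$, so their total variation distance is at most $0.1$ by Pinsker's inequality.

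Let $G$ be the event that at most $1/(25\gamma^2)$ queries meet $B$. The laws $\mathbb P'$ and $\mathbb P_1$ agree on subsets of $G$. Hence

$$\mathbb P_0(G)\le\mathbb P_0(E)+\mathbb P_1(G\setminus E)+0.1\le0.3.\qquad∎$$

In what follows, given an integer $L\ge1$, we set

$$\gamma=\min\Big\{\tfrac12,\ \sqrt{L/(20000N_p)}\Big\}.$$

Call a set of trajectories *heavy* if more than $1/(25\gamma^2)$ queries meet it. Each query contains two trajectories, so

$$\text{among any }L\text{ disjoint sets, at most }50\gamma^2N_p\le L/400\text{ are heavy.}\tag{8}$$

#### A.6.2 Analysis of the reward term

Take a deterministic bandit with actions $0,\dots,L$, where $L=\lfloor C\rfloor-1\ge C/3$, and uniform logging. Action $0$ has return $1/2$. Under $R_0$, all other actions have return $1/2-\gamma$. For $v\in[L]$, the reward $R_v$ raises action $v$ by $2\gamma$. There are at most $K$ rewards and one logging law, and every policy has coverage at most $C$.

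Suppose a strategy has error below $\gamma/2$ with probability $0.9$ under each reward. Apply Lemma A.3 with $E=\{\hat\pi(0)<1/2\}$. Under $R_0$, each action $v\ge1$ is heavy with probability at least $0.7$, which contradicts (8). Thus

$$\mathfrak E\gtrsim\min\{1,\sqrt{C/N_p}\}.\tag{9}$$

#### A.6.3 The hard family for privacy

Fix an integer $1\le k\le K-1$ and a number $\omega\in(0,1]$. Let $L=\lfloor(K-1)/k\rfloor\ge K/(4k)$. The initial state has two actions, *wait* and *treat*. The terminal states are a neutral state $\bot$ and all vectors $x\in\{0,\dots,L\}^k$.

**Dynamics.** These are indexed by $j\in[L]^k$ and $p\in[0,1]^k$. Waiting leads to $\bot$. Treating leads to $\bot$ with probability $1-\omega$. Otherwise it leads to the vector with $x_i=j_iy_i$, where the $y_i\sim\mathrm{Bernoulli}(p_i)$ are independent.

**Logging.** The behavior policy treats with probability $1/C$, so every policy has coverage at most $C$. Call a record *informative* if it does not end in $\bot$. This has probability $\theta=\omega/C\le1/2$.

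**Rewards.** Returns depend only on the terminal state. Every reward gives $\bot$ the return $1/2$, and

$$R_0(x)=\tfrac12-\gamma,\qquad R_{i,v}(x)=\tfrac12-\gamma+2\gamma\mathbf 1\{x_i=v\}\quad(i\in[k],\ v\in[L]).$$

There are $kL+1\le K$ rewards.

**A finite prior.** Let $c_0=\int_0^1dr/\sqrt{r(1-r)}=3.14\ldots$, and consider the arcsine density $1/(c_0\sqrt{r(1-r)})$. Under this density, the mean of the vector $\big(\sqrt{r(1-r)}\,r^a\big)_{a=0}^{N_o-1}$ lies in the convex hull of its range. By Carathéodory's theorem, some law $\Gamma$ on $(0,1)$ with at most $N_o+1$ atoms gives the same mean. Consequently, every polynomial $F$ of degree at most $N_o$ satisfies

$$\mathbb E_{r\sim\Gamma}\big[\sqrt{r(1-r)}\,F'(r)\big]=\frac{F(1)-F(0)}{c_0}.\tag{10}$$

Our family allows all $j$ and all $p\in(\operatorname{supp}\Gamma\cup\{1\})^k$. It has at most $(K(N_o+2))^k$ logging laws.

**Consequence of accuracy.** Suppose an expert-private strategy has error below $\omega\gamma/2$ with probability $0.9$ throughout this family. Run it with the expert $R_0$, and let

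$$Z_i=\mathbf 1\big\{\text{the set of trajectories ending with }x_i=j_i\text{ is heavy}\big\}.$$

For fixed $j$, the vector $Z$ is a function of the transcript and is therefore $(\varepsilon,\delta)$-DP.

If $p_i=1$, treatment is worse than waiting by $\omega\gamma$ under $R_0$ and better by $\omega\gamma$ under $R_{i,j_i}$. Lemma A.3 with $E=\{\hat\pi(\text{treat})>1/2\}$ gives

$$\Pr(Z_i=1\mid j,p)\ge0.7\quad\text{for every instance in the family with }p_i=1.\tag{11}$$

#### A.6.4 Approximate privacy

Draw $j$ uniformly and draw the $p_i$ independently from $\Gamma$. For $r\in[0,1]$, let $F_i(r)$ be the probability that $Z_i=1$ when $p_i$ is set to $r$ and all other parameters are drawn in this way. The query procedure is defined on every log, so $F_i$ is a polynomial of degree at most $N_o$.

By (11), $F_i(1)\ge0.7$. When $p_i=0$, the log is independent of $j_i$. So is the transcript, since $T$ is revealed only afterwards. Thus (8) gives $F_i(0)\le1/400$.

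**Accuracy forces correlation.** Let $e_t$ indicate that record $t$ is informative. For such a record, let $y_{ti}$ be its Bernoulli variables and put

$$\phi_{ti}=\frac{y_{ti}-p_i}{\sqrt{p_i(1-p_i)}}.$$

Differentiating the likelihood of the log gives, for $r\in(0,1)$,

$$\sqrt{r(1-r)}\,F_i'(r)=\mathbb E\Big[Z_i\sum_te_t\phi_{ti}\ \Big|\ p_i=r\Big].$$

Applying (10) and summing over $i$, we obtain

$$\sum_{t=1}^{N_o}\mathbb E\Big[e_t\sum_iZ_i\phi_{ti}\Big]\ge\frac{(0.7-1/400)\,k}{c_0}\ge\frac k5.\tag{12}$$

**Privacy limits correlation.** Fix $t$, and condition on $j,p$ and a log with $e_t=1$. Let $Z'$ come from an independent run in which record $t$ is replaced by the trajectory $(\text{wait},\bot)$. Write $G(Z)=\sum_iZ_i\phi_{ti}$, so that $|G|\le A:=\sum_i|\phi_{ti}|$.

Integrating the DP inequality over the level sets of the positive and negative parts of $G$ gives

$$\mathbb EG(Z)_+\le e^\varepsilon\,\mathbb EG(Z')_++\delta A,\qquad\mathbb EG(Z)_-\ge e^{-\varepsilon}\,\mathbb EG(Z')_--\delta A.$$

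Since $\varepsilon\le1$, it follows that

$$\mathbb EG(Z)\le\mathbb EG(Z')+2\varepsilon\,\mathbb E|G(Z')|+2\delta A.$$

Now average over the log, still conditioning on $j,p$ and $e_t=1$. The variables $\phi_{t1},\dots,\phi_{tk}$ are independent, have mean zero and variance one, and are independent of $Z'$. Hence $\mathbb EG(Z')=0$, $\mathbb E|G(Z')|\le\sqrt k$ and $\mathbb EA\le k$. Together with (12), this gives

$$k/5\le N_o\theta\,(2\varepsilon\sqrt k+2\delta k).$$

Because $2N_o\theta\delta\le1/16$, we conclude that

$$\sqrt k<15\,\varepsilon N_o\omega/C.\tag{13}$$

**Choice of parameters.** Take

$$k=\left\lfloor\min\left\{K-1,\ \frac{\log M}{\log(K(N_o+2))},\ \Big(\frac{\varepsilon N_o}C\Big)^2\right\}\right\rfloor,\qquad\omega=\frac{C\sqrt k}{15\,\varepsilon N_o}.$$

The hypotheses ensure that $k\ge1$, $\omega\le1$ and the family has at most $M$ logging laws. These choices contradict (13), so

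$$\mathfrak E\ge\frac{\omega\gamma}2\gtrsim\frac C{\varepsilon N_o}\min\Big\{\sqrt k,\ \sqrt{K/N_p}\Big\}.$$

Substituting $k$, using $K-1\ge K/(2N_p)$, and combining with (9) proves part (a).

#### A.6.5 Pure privacy

If $K\le\varepsilon N_o$, part (b) follows from (9). Otherwise, take $k=\lfloor\varepsilon N_o/C\rfloor\le K-1$ and $\omega=Ck/(8\varepsilon N_o)\in[1/16,1/8]$. Set every $p_i=1$, draw $j$ uniformly, and assume accuracy as in Section A.6.3.

By (11), the event $U=\{\sum_iZ_i\ge k/2\}$ has probability at least $0.4$. By Markov's inequality, the log has at most $5N_o\theta$ informative records with probability at least $0.8$. Both events hold with probability at least $0.2$.

Replace every informative record by $(\text{wait},\bot)$. The transcript of a run on this modified log is independent of $j$. Given that transcript, the $Z_i$ are independent, and each has mean at most $1/400$ by (8). In this run, $U$ has probability at most $2^k400^{-k/2}=10^{-k}$.

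Applying pure privacy once for each replaced record, and then averaging, gives

$$0.2\le e^{5\varepsilon N_o\theta}\,10^{-k}=\big(e^{5/8}/10\big)^k<0.2,$$

a contradiction. Thus $\mathfrak E\ge\gamma/32$ with $L\ge CK/(4\varepsilon N_o)$. Together with (9), this proves part (b). ∎

### A.7 Claims in the Discussion

**Private queries vs. private policies.** Let $C=2$, $M=\infty$ and $K\ge5000\,\varepsilon^2N_o^2N_p$. Section A.6.4 then uses $k=\lfloor(\varepsilon N_o/2)^2\rfloor$, $L\ge5000N_p$, $\gamma=1/2$ and $\omega\ge1/22$. Hence $\omega\gamma/2>1/100$.

With a trusted expert, compare each of $N=\min\{N_o,N_p\}$ logged trajectories with $(\text{wait},\bot)$. Average the answers, subtract $1/2$, add Laplace noise of scale $1/(\varepsilon N)$, and treat if the result is positive. Each record affects one answer, so the policy is $\varepsilon$-DP.

All return differences in these queries lie in $\{-\gamma,0,\gamma\}$. The statistic therefore has mean

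$$\frac{\sigma(\gamma)-1/2}{2\gamma}\big(V^{\text{treat}}-V^{\text{wait}}\big),$$

where the prefactor is at least $1/10$. By Chebyshev's inequality, the suboptimality is $O(N^{-1/2}+(\varepsilon N)^{-1})$ with probability $0.9$, independently of $K$.

**State-action coverage.** Let $\pi_\beta$ be Markov, and suppose all state-action occupancy ratios of $\pi$ to $\pi_\beta$ are at most $C$. Let $P_h$ and $P_h'$ reweight $\mu$ by the occupancy ratios of $(s_h,a_h)$ and $s_h$, respectively. Both are probability laws bounded by $C\mu$.

Put $\Delta=g_f-g_R$. Under $\mu$, the prefix before $s_h$ is independent of $a_h$ given $s_h$. Thus $\mathbb E_\mu[\Delta\mid s_h,a_h]-\mathbb E_\mu[\Delta\mid s_h]$ is the advantage function of $\pi_\beta$ for the reward $f-R$. The performance difference identity gives

$$\mathbb E_{d_T^\pi}\Delta=\mathbb E_\mu\Delta+\sum_{h=0}^H\big(\mathbb E_{P_h}\Delta-\mathbb E_{P_h'}\Delta\big).$$

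Applying (5) to these $2H+3$ terms and substituting into (6) proves the claim. ∎
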